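# Finite-time Identification of Stable Linear Systems: The Exact Sample Complexity, and When Least Squares Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with its leading constant, the trajectory length needed to estimate a stable linear system to accuracy $\varepsilon$ in operator norm with probability $1-\delta$. For sub-gaussian noise, the Ordinary Least Squares (OLS) estimator needs $(1+o(1))\,t^\star$ samples, where $t^\star$ is given by a quantile of the norm of a Gaussian matrix. For smooth noise with Fisher information $\mathcal I$, the optimal number is $(1+o(1))\,t^\star/\mathcal I$. We attain it without knowing the noise density, and we show that no estimator does better locally. Among smooth noise laws, OLS is thus optimal only for the Gaussian, and it can lose an arbitrarily large factor. The $o(1)$ terms vanish at high accuracy, uniformly in the dimension and in the confidence level.

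## 1 Introduction

Consider the linear system
$$x_0=0,\qquad x_{s+1}=Ax_s+\eta_{s+1}\quad(s\ge0).\tag{1}$$
The unknown matrix $A\in\mathbb R^{d\times d}$ has spectral radius less than one. The noise vectors are i.i.d., with independent centered coordinates of variance one and $\psi_2$-norm at most $K$. An estimator $\hat A_t$ built from $(x_1,\dots,x_{t+1})$ is *$(\varepsilon,\delta)$-PAC* if $\mathbb P(\|\hat A_t-A\|>\varepsilon)\le\delta$. Write
$$\Gamma_s=\sum_{k=0}^sA^k(A^k)^\top,\qquad G_t=\sum_{s=0}^{t-1}\Gamma_s,\qquad \mathcal J=\sum_{k\ge0}\|A^k\|.$$
Jedra and Proutiere [1] proved that the OLS estimator $A_t$ is $(\varepsilon,\delta)$-PAC when
$$\lambda_{\min}(G_t)\ge cK^4\max\{\varepsilon^{-2},\mathcal J^2\}\,(d+\log(1/\delta)).\tag{2}$$
For Gaussian noise and small $\varepsilon$, this condition is necessary up to a constant factor [2]. It remains to find the number of samples itself, and to decide whether OLS stays optimal when the noise is not Gaussian.

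We answer both questions in the high-accuracy regime, where $\varepsilon\mathcal J$ is small. Let $Z$ be a $d\times d$ matrix with i.i.d. $N(0,1)$ entries. For $G\succ0$, define $q_\delta(G)$ by $\mathbb P(\|ZG^{-1/2}\|>q_\delta(G))=\delta$, and set
$$t^\star=q_\delta(\Gamma_\infty)^2/\varepsilon^2.\tag{3}$$
As $\varepsilon\mathcal J\to0$, the following statements hold uniformly in $d$, $A$ and $\delta\le1/2$.

- The sample complexity of OLS is $(1+o(1))\,t^\star$, for every noise allowed in [1].
- For smooth noise with Fisher information $\mathcal I$, a corrected estimator needs only $(1+o(1))\,t^\star/\mathcal I$ samples.
- For the same noise, every estimator that is PAC near $A$ needs $(1-o(1))\,t^\star/\mathcal I$ samples.

To compare with (2), note that by Lemma 7,
$$t^\star\le\frac1{\varepsilon^2}\left(\sqrt{\operatorname{tr}\Gamma_\infty^{-1}}+\frac{\sqrt d+\sqrt{2\log(1/\delta)}}{\sqrt{\lambda_{\min}(\Gamma_\infty)}}\right)^2\le\frac{6\,(d+\log(1/\delta))}{\varepsilon^2\lambda_{\min}(\Gamma_\infty)}.$$
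So the factor $K^4$ disappears from the leading term. Moreover $\mathcal I\ge1$, with equality only for Gaussian noise, and $\mathcal I$ can be arbitrarily large while $K$ stays bounded.

The difficulty lies in the uniformity. There are $d^2$ parameters, $t$ may be only a constant multiple of $d$, and $\delta$ may be exponentially small in $t$. The classical limit theorems do not apply in this range. For the upper bounds, we couple the estimation error with a Gaussian matrix in operator norm. For the lower bound, we combine a one-sided curvature estimate for the posterior with the Gaussian correlation inequality.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{L^p}$ for moments. Scalar functions act entrywise on vectors and matrices. Let
$$X^\top=(x_1,\dots,x_t),\quad E^\top=(\eta_2,\dots,\eta_{t+1}),\quad M=G_t^{-1/2},\quad Y=XM,\quad w_s=Mx_s.$$
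The vector $\xi$ stacks $\eta_1,\dots,\eta_{t+1}$. The matrix $\Gamma$ has blocks $A^{s-k}$ for $1\le k\le s\le t$ and zero blocks elsewhere, so it maps $(\eta_1,\dots,\eta_t)$ to $(x_1,\dots,x_t)$. Constants $C,c>0$ may change from line to line. They depend only on $K$, or only on $B$ when the noise is $B$-regular (see §3).

## 2 Related work

Finite-time guarantees for OLS were obtained in [3, 4] and sharpened for stable systems in [1]. Instance-specific lower bounds for Gaussian noise appear in [5], and with the dimension term in [2]. Ito and Proutiere [6] extend this theory to active excitation. In these works the upper and lower bounds agree, at best, up to unspecified constants.

Djehiche and Mazhar [7] give lower bounds with explicit constants for the mean square error under Gaussian noise. Zhou and Tu [8] bound the expected squared error of OLS by the value that the central limit theorem predicts. They lose a constant in Frobenius norm and a polylogarithm of $d$ in operator norm. They also treat general noise covariances and multiple trajectories, which we do not. For non-Gaussian noise, Hu and Li [9] analyze likelihood-based estimators through self-normalized bounds, and [10] shows that OLS can be beaten when the noise is bounded. To our knowledge, no earlier result gives the leading constant of the PAC sample complexity uniformly in $d$ and $\delta$, even for Gaussian noise.

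With $d$ and $\delta$ fixed, the gain by the factor $\mathcal I$ is classical, as is the one-step correction with an estimated score [11, 12]. We estimate the score by score matching [13]. Our coupling follows the martingale embedding method of Eldan, Mikulincer and Zhai [14], who bound Euclidean transport distances for sums of independent vectors. Here it is applied to a matrix-valued chaos, one direction at a time. The use of $L^p$ couplings to compare tails appears in Fang and Koike [15]. The control of $Y^\top Y$ by the Hanson–Wright inequality is taken from [1].

## 3 Main results

Throughout, $\delta\in(0,1/2]$, and $\theta\in(0,1/2)$ is a relative tolerance. The first theorem uses only the assumptions stated after (1).

**Theorem 1 (OLS performance).** *There is $\omega_0=\omega_0(\theta,K)>0$ such that the following holds whenever $\varepsilon\mathcal J\le\omega_0$. The OLS estimator is $(\varepsilon,\delta)$-PAC for every $t\ge(1+\theta)t^\star$, and for no $t\in[t^\star/4,(1-\theta)t^\star]$.*

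Applying the theorem at accuracy $\min\{\varepsilon,\omega_0/\mathcal J\}$ recovers (2) for every $\varepsilon$, up to the dependence of the constant on $K$.

We call the noise *$B$-regular* if its coordinates have a common density $e^{-V}$ such that

- $V$ is $C^3$, with $|V''|\le B$ and $|V'''|\le B$;
- this law is the image of $N(0,1)$ under a $B$-Lipschitz map $\Phi$.

Let $\eta$ denote one coordinate. Its Fisher information is $\mathcal I=\mathbb EV'(\eta)^2=\mathbb EV''(\eta)$. Since $\mathbb E\,\eta V'(\eta)=1$, we have $1\le\mathcal I\le B$, and $\mathcal I=1$ only for the Gaussian law.

Every standardized sum of a bounded variable and an independent nondegenerate Gaussian is regular for some $B$ (see [16] for the Lipschitz map). For instance, the equal mixture of $N(\pm\sqrt{1-\sigma^2},\sigma^2)$ has bounded $\psi_2$-norm, while $\mathcal I\sim\sigma^{-2}$ as $\sigma\to0$.

**The corrected estimator.** Fix a small $\alpha>0$. Let $\mathcal S$ be the set of $C^2$ functions $\phi$ with $|\phi(0)|,|\phi'|,|\phi''|\le B$. It contains $V'$, because $\mathbb EV'(\eta)=0$. By the Arzelà–Ascoli theorem, some finite set $\mathcal S_\alpha\subset\mathcal S$ approximates every member of $\mathcal S$ within $\alpha(1+x^2)$ at all points $x$.

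1. Compute the OLS estimator $A_{t_0}$ with $t_0=\lceil\alpha t\rceil$, and the residuals $\hat\eta_{s+1}=x_{s+1}-A_{t_0}x_s$ for $s\le t$.
2. Let $\hat\phi$ minimize over $\mathcal S_\alpha$ the loss
$$\hat\ell(\phi)=\frac1{dt_0}\sum_{s=1}^{t_0}\sum_{i=1}^d(\phi^2-2\phi')(\hat\eta_{s+1,i}),$$
and put $\hat f=\hat\phi/\max\{1,-\hat\ell(\hat\phi)\}$.
3. With the sums and the average $\bar x$ taken over $t_0<s\le t$, return
$$\hat A_t=A_{t_0}+\Big(\sum_s\hat f(\hat\eta_{s+1})(x_s-\bar x)^\top\Big)\Big(\sum_s(x_s-\bar x)(x_s-\bar x)^\top\Big)^\dagger.$$

Besides the data, this estimator uses only $\alpha$ and $B$.

**Theorem 2 (Corrected estimator).** *There are $\alpha,\omega_0>0$, depending only on $(\theta,B)$, such that for $B$-regular noise and $\varepsilon\mathcal J\le\omega_0$, the estimator $\hat A_t$ is $(\varepsilon,\delta)$-PAC for every*
$$t\ge(1+\theta)\,t^\star/\mathcal I.$$

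**Theorem 3 (Lower bound).** *There are $L,\omega_0>0$, depending only on $(\theta,B)$, such that the following holds for $B$-regular noise and $\varepsilon\mathcal J\le\omega_0$. Suppose that an estimator based on $(x_1,\dots,x_{t+1})$ is $(\varepsilon,\delta)$-PAC at every $A'$ with $\|A'-A\|\le L\varepsilon$. Then*
$$t>(1-\theta)\,t^\star/\mathcal I.$$
*The estimator may be randomized, and may know $A$ and the noise density.*

By Lemma 6, on this ball $\mathcal J$ at most doubles and $t^\star$ changes by a factor $1+O(L\varepsilon\mathcal J)$. Theorem 2 therefore applies on the whole ball, and the two bounds match. We have not optimized $\omega_0$ or $L$, and we do not identify the optimal sample complexity for noise that is not regular.

## 4 Gaussian Approximation of the Cross Term

In this section we fix $t$ and a real number $n\ge d$, and assume that
$$\gamma:=\mathcal J\|M\|\sqrt n\le1/2.$$
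An event is called *likely* if its probability is at least $1-Ce^{-n}$. Lemma 6 gives $\lambda_{\min}(G_t)\le t\mathcal J$ and $G_t\succeq(t-\mathcal J)\Gamma_\infty$. Hence
$$\mathcal Jn/t\le\gamma^2,\qquad M\Gamma_\infty M\preceq(2/t)I.\tag{4}$$
We study $S=\chi(E)^\top Y$ in two cases:

- **(I)** $\chi(x)=x$;
- **(II)** the noise is $B$-regular and $\chi=V'/\sqrt{\mathcal I}$.

In both cases, $\chi(\xi_j)$ is centered, with variance one and $\psi_2$-norm at most $C$.

**Theorem 4.** *The noise and a standard Gaussian matrix $Z$ can be constructed on one probability space so that, with probability at least $1-e^{-n}$,*
$$\|S-Z\|\le C\gamma^{1/6}\sqrt n.$$

The proof rests on two lemmas. The first is proved in Appendix A.

**Lemma 1 (Embedding).** *There are continuous two-dimensional martingales $(y_j(r),z_j(r))_{r\in[0,1]}$, independent over $j$, that start at $0$ and end at $(\xi_j,\chi(\xi_j))$, with the following properties. The variances $v_1(r)=\mathbb Ey_j(r)^2$ and $v_2(r)=\mathbb Ez_j(r)^2$ do not depend on $j$, and are at least $1-C(1-r)$. All quadratic variations and covariations have densities bounded in absolute value by $C(1-r)^{-2}$.*

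**Lemma 2 (Chaos bounds).** *Let $(y_j,z_j,a_j)$ be independent triples. Suppose that $y_j,z_j$ are centered with $\psi_2$-norm at most $C$, and that $|a_j|\le1$. Let $P,Q$ be matrices with zero diagonal and $\|P\|_F\le1$, and let $p\ge2$.*

*(a) The sum $F=\sum_ja_j(Py)_j(Qz)_j$ satisfies $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,(1+\sqrt p\|P\|)\|Q\|$.*

*(b) If $\mathbb Ey_j^2\le h$ for all $j$, then $\|z^\top Py\|_{L^p}\le C\sqrt p\,(h^{1/4}+\sqrt p\|P\|)$.*

### 4.1 Decoupling, concentration and nets

We use the following standard results.

*Decoupling* [17, Theorem 3.1.1]. Let $\zeta_j$ be independent, and consider a sum of terms $h_{jk}(\zeta_j,\zeta_k)$, or of terms $h_{jkl}(\zeta_j,\zeta_k,\zeta_l)$, over distinct indices. Its $L^p$ norm is at most a universal constant times that of the same sum with an independent copy of the sequence in each argument. If $y$ has independent centered coordinates and $y'$ is an independent copy, we also have [18, §6.1]
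$$\Big\|\sum_{j\ne k}R_{jk}y_jy_k\Big\|_{L^p}\le4\|y^\top Ry'\|_{L^p}.\tag{5}$$

*Hanson–Wright inequality* [18, §6.2]. For $y,z$ as in Lemma 2,
$$\|y^\top Rz-\mathbb Ey^\top Rz\|_{L^p}\le C(\sqrt p\|R\|_F+p\|R\|).\tag{6}$$
This form follows from the usual one by decoupling the off-diagonal terms and applying Bernstein's inequality to the diagonal.

*Gaussian concentration.* Regular noise is a $B$-Lipschitz image of a Gaussian vector. Hence a $1$-Lipschitz function of the noise exceeds its mean by $C\sqrt u$ with probability at most $e^{-u}$. The Poincaré inequality $\operatorname{Var}F\le C\,\mathbb E\|\nabla F\|^2$ also holds.

*Nets* [18, §4.4]. The unit sphere has a $1/4$-net with at most $9^d$ points. Restricting a bilinear form, the modulus of a quadratic form, or a seminorm to this net loses at most a factor $2$ in the supremum. So if a bound fails with probability at most $Ce^{-6n}$ for each fixed pair of unit vectors, then twice that bound is likely to hold for all pairs.

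### 4.2 Proof of Lemma 2

(a) Write $a_j=\mathbb Ea_j+\tilde a_j$. The part with coefficients $\mathbb Ea_j$ is bounded by (6) with $R=P^\top\operatorname{diag}(\mathbb Ea)Q$. The remaining part is
$$\sum_{j,k,l}\tilde a_jP_{jk}Q_{jl}y_kz_l.$$
Only terms with $j\notin\{k,l\}$ occur, so this sum is centered. We decouple the terms with $k\ne l$ and those with $k=l$ separately, and then condition on $\tilde a$.

The two sums become bilinear forms, given by the off-diagonal and diagonal parts of $P^\top\operatorname{diag}(\tilde a)Q$. These matrices have Frobenius norm at most $2\|Q\|$ and operator norm at most $4\|P\|\|Q\|$. So (6) bounds the deviations from the conditional means.

The first conditional mean is zero. The second is $\sum_j\tilde a_jc_j$, where $c_j=\sum_kP_{jk}Q_{jk}\mathbb Ey_kz_k$. By Cauchy–Schwarz, $\sum_jc_j^2\le C\|Q\|^2$, and Hoeffding's inequality completes the proof.

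(b) Let $m$ be the $L^{2p}$ norm of $\|Py\|$. Decoupling and conditioning on $y$ give $\|z^\top Py\|_{L^p}\le C\sqrt p\,m$. By (5), the off-diagonal part of $y^\top P^\top Py$ has $L^p$ norm at most $C\sqrt p\|P\|m$.

The diagonal part is $D=\sum_j\|Pe_j\|^2y_j^2$. For $0\le\lambda\le c$, Cauchy–Schwarz gives
$$\mathbb Ee^{\lambda y_j^2}\le1+\lambda\mathbb E[y_j^2e^{\lambda y_j^2}]\le1+C\lambda\sqrt h.$$
Thus $\mathbb Ee^{\lambda D}\le e^{C\lambda\sqrt h}$ for $\lambda=c/\|P\|^2$, and so $\|D\|_{L^p}\le C(\sqrt h+p\|P\|^2)$. Altogether,
$$m^2\le C(\sqrt h+p\|P\|^2)+C\sqrt p\|P\|m,$$
which gives $m\le C(h^{1/4}+\sqrt p\|P\|)$. ∎

### 4.3 Proof of Theorem 4

**Step 1** ($S$ as a chaos). For $U\in\mathbb R^{d\times d}$,
$$\langle U,S\rangle=\sum_{s=1}^t\chi(\eta_{s+1})^\top Uw_s=\chi(\xi)^\top H_U\xi.$$
Here $H_U$ is $(I_t\otimes UM)\Gamma$, bordered by a zero block row on top and a zero block column on the right. It is strictly lower triangular. Since $\sum_s\mathbb Ew_sw_s^\top=I$ and $\|\Gamma\|\le\mathcal J$,
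$$\|H_U\|_F=\|U\|_F,\qquad\|H_U\|\le\gamma\|U\|/\sqrt n.\tag{7}$$

**Step 2** (The coupling). With the martingales of Lemma 1, define $S(r)$ by $\langle U,S(r)\rangle=z(r)^\top H_Uy(r)$. Then $S(1)=S$. As $H_U$ has zero diagonal, Itô's formula gives
$$d\langle U,S(r)\rangle=\sum_j(H_Uy)_j\,dz_j+\sum_j(H_U^\top z)_j\,dy_j.\tag{8}$$
So $S(r)$ is a continuous martingale. Let $T_r$ be the density of its quadratic variation, a positive semidefinite operator on $\mathbb R^{d\times d}$.

Triangularity and (7) give $\mathbb E\langle U,S(r)\rangle^2=v_1(r)v_2(r)\|U\|_F^2$. Hence $\mathbb ET_r=\nu_r\mathrm{Id}$ for almost every $r$, where $\nu=(v_1v_2)'$ has integral one.

On an extension of the probability space there is a standard Brownian motion $\beta$ in $\mathbb R^{d\times d}$ with $dS(r)=T_r^{1/2}d\beta_r$ [19, Theorem 3.4.2]. Set
$$Z(r)=\int_0^r\sqrt{\nu_u}\,d\beta_u,\qquad Z=Z(1).$$
Then $Z$ is a standard Gaussian matrix.

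**Step 3** (The quadratic variation in one direction). Fix $U$ with $\|U\|_F=1$, and let $p=6n$. By (8), for each fixed matrix $W$, the quantity $\langle W,T_rU\rangle$ is a sum of four expressions of the type in Lemma 2(a). In these, $P\in\{H_U,H_U^\top\}$, $Q\in\{H_W,H_W^\top\}$, and the weights are bounded by $C(1-r)^{-2}$. The variables $y_j(r),z_j(r)$ have $\psi_2$-norm at most $C$ by Jensen's inequality. Therefore
$$\|\langle W,(T_r-\nu_r)U\rangle\|_{L^p}\le C(1-r)^{-2}\sqrt p\,\gamma\|W\|/\sqrt n.$$

Now take $W$ standard Gaussian and independent of everything else. The $L^p$ norm of $\|W\|$ is at most $C\sqrt n$. Also, $\|\langle W,R\rangle\|_{L^p}\ge c\sqrt p\|R\|_F$ for every fixed $R$. Integrating over $W$ yields
$$\big\|\,\|(T_r-\nu_r)U\|_F\big\|_{L^p}\le C\gamma(1-r)^{-2}.\tag{9}$$

**Step 4** (Integration and net argument). The inequality $(\sqrt x-\sqrt\nu)^2\le|x-\nu|$ and the spectral theorem give
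$$\|(T_r^{1/2}-\sqrt{\nu_r})U\|_F^2\le\|(T_r-\nu_r)U\|_F.$$
A continuous martingale $N$ started at zero satisfies $\|N_r\|_{L^p}\le C\sqrt p\,\|[N]_r^{1/2}\|_{L^p}$ [20]. With (9) and Minkowski's inequality, we obtain for $r=1-h$,
$$\|\langle U,S(r)-Z(r)\rangle\|_{L^p}\le C\sqrt{p\gamma/h}.$$

On the remaining interval,
$$\langle U,S-S(r)\rangle=z(1)^\top H_U\big(y(1)-y(r)\big)+y(r)^\top H_U^\top\big(z(1)-z(r)\big).$$
The increments have coordinates of variance at most $Ch$. By Lemma 2(b), the $L^p$ norm of this expression is at most $C\sqrt p\,(h^{1/4}+\gamma)$. The Gaussian variable $\langle U,Z-Z(r)\rangle$ has variance at most $Ch$.

Choosing $h=\gamma^{2/3}$ gives $\|\langle U,S-Z\rangle\|_{L^p}\le C\gamma^{1/6}\sqrt n$. Markov's inequality for $U=uv^\top$ and the net argument finish the proof. ∎

### 4.4 Bounds on the covariates

The first estimate below is essentially Lemma 2 of [1]. The last one says that in no direction is the energy of the covariates concentrated on a few time steps.

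**Lemma 3.** *It is likely that $\|Y^\top Y-I\|\le C\gamma$ and $\|S\|\le C\sqrt n$. For regular noise, it is also likely that for all unit vectors $v$ and all $b\in\mathbb R^d$,*
$$\sum_{s=1}^t(v^\top w_s)^2\min\{|b^\top w_s|,1\}\le C\sqrt\gamma\,\big(1+\|b\|/\sqrt n\big).\tag{10}$$

*Proof.* For a unit vector $v$, the linear map $\xi\mapsto Yv$ has Frobenius norm $1$ and operator norm at most $\gamma/\sqrt n$. The first two claims follow from this fact, (6), (7) and the net argument.

For (10), put $a=\gamma^{-1/4}$ and define a norm on $\mathbb R^t$ by
$$N(z)=\inf_{z=z'+z''}\big(\sqrt t\,\|z'\|_\infty/a+a\|z''\|\big).$$
By (4), $\mathbb E(v^\top w_s)^4\le C/t^2$. Splitting the coordinates of $Yv$ at level $a/\sqrt t$ then gives $\mathbb EN(Yv)\le C$. Moreover, $N(Yv)$ is $(a\gamma/\sqrt n)$-Lipschitz in $\xi$. By concentration and the net argument, it is likely that $N(Yv)\le C$ for all unit $v$.

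On this event, $Yv=z'+z''$ with $\|z'\|_\infty\le Ca/\sqrt t$ and $\|z''\|\le C/a$. The left side of (10) is then at most $Ca^2\|Yb\|/\sqrt t+C/a^2$. We conclude using $\|Y\|\le C$ and $t^{-1/2}\le\gamma/\sqrt n$. ∎

## 5 Proof of Theorem 1

### 5.1 Choice of parameters

The following conventions apply to the proofs of Theorems 1–3. We first choose $\alpha$ small in terms of $\theta$ and $K$ (or $B$), and then choose $\omega_0$ small. Constants $C$ do not depend on $\alpha$. We write $o(1)$ for a quantity that tends to zero with $\omega_0$ when $\alpha$ and $K$ (or $B$) are fixed, uniformly in everything else. Set
$$n=d+\log\frac1{\alpha\delta},$$
so that a likely event fails with probability at most $C\alpha\delta$.

We consider only $t\ge t^\star/4$ in Theorem 1, and $t\ge t^\star/(4B)$ in Theorems 2 and 3. By Lemmas 6 and 7, $t^\star\ge c/(\varepsilon^2\mathcal J)$, so $\mathcal J/t=o(1)$. The same lemmas then give
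$$q_\delta(G_t)=(1+o(1))\,\varepsilon\sqrt{t^\star/t},\qquad\|M\|\sqrt n\le C\sqrt{\log(1/\alpha)}\;q_\delta(G_t).\tag{11}$$
In particular $\gamma\le C\varepsilon\mathcal J\sqrt{\log(1/\alpha)}=o(1)$, and §4 applies.

**Lemma 4.** *Let $\sigma\in[c,1]$, and suppose it is likely that $\|(\hat A-A)M^{-1}-\sigma Z\|\le C\sqrt{\alpha n}$. Then $\hat A$ is $(\varepsilon,\delta)$-PAC if $t\ge(1+\theta)\sigma^2t^\star$, and it is not if $t\le(1-\theta)\sigma^2t^\star$.*

*Proof.* By (11), outside an event of probability at most $C_0\alpha\delta$,
$$\big|\,\|\hat A-A\|-\sigma\|ZM\|\,\big|\le C\sqrt{\alpha\log(1/\alpha)}\;q_\delta(G_t).$$
By Lemma 7, the quantiles $q_{\delta(1\pm2C_0\alpha)}(G_t)$ differ from $q_\delta(G_t)$ by at most $C\alpha\,q_\delta(G_t)$. For small $\alpha$ and $\omega_0$, it follows that
$$\mathbb P\Big(\|\hat A-A\|>(1+\tfrac\theta5)\sigma\varepsilon\sqrt{t^\star/t}\Big)<\delta<\mathbb P\Big(\|\hat A-A\|>(1-\tfrac\theta5)\sigma\varepsilon\sqrt{t^\star/t}\Big).$$
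Both claims follow. ∎

### 5.2 Concluding steps

In case (I), $(A_t-A)M^{-1}=S(Y^\top Y)^{-1}$ whenever $Y$ has full rank. By Theorem 4 and Lemma 3, this matrix is likely to be within $C\gamma^{1/6}\sqrt n$ of $Z$. Lemma 4 with $\sigma=1$ proves Theorem 1. ∎

## 6 Proof of Theorem 2

Subscripts $0$ and $1$ on $X,Y,E$ select the rows $s\le t_0$ and $s>t_0$. Let $e$ be the unit vector in $\mathbb R^{t-t_0}$ with equal positive entries, and let $\Pi=I-ee^\top$. Put
$$f=V'/\mathcal I,\qquad\Delta=A-A_{t_0},\qquad h_s=\Delta x_s,$$
so that $\hat\eta_{s+1}=\eta_{s+1}+h_s$. Define the drift $\kappa$ and the martingale remainder $D$ by
$$\kappa(h)=\int\hat f(x+h)e^{-V(x)}dx-h,$$
$$D_{s,i}=\hat f(\eta_{s+1,i}+h_{s,i})-h_{s,i}-\kappa(h_{s,i})-f(\eta_{s+1,i})\qquad(s>t_0).$$
When $Y_1^\top\Pi Y_1$ is invertible, the definition of $\hat A_t$ gives
$$(\hat A_t-A)M^{-1}=\big[f(E_1)+D+\kappa(X_1\Delta^\top)\big]^\top\Pi Y_1\,(Y_1^\top\Pi Y_1)^{-1}.\tag{12}$$
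We show that the first term is nearly Gaussian and that the other two are small.

### 6.1 The first segment

Since $\mathcal J/t_0=o(1)$, Lemma 6 gives $c\alpha G_t\preceq G_{t_0}\preceq C\alpha G_t$. By Lemma 3 at horizon $t_0$, in both cases (I) and (II), it is likely that
$$\|\Delta M^{-1}\|\le C\sqrt{n/\alpha},\qquad\|Y_0\|^2\le C\alpha,\qquad\|f(E_0)^\top Y_0\|\le C\sqrt{\alpha n}.\tag{13}$$

For $\phi\in\mathcal S$, integration by parts gives
$$\ell(\phi):=\mathbb E(\phi^2-2\phi')(\eta)=\mathbb E(\phi-V')(\eta)^2-\mathcal I.$$
By (4), $(n+\log|\mathcal S_\alpha|)/t_0=o(1)$. Bernstein's inequality therefore makes it likely that, over the true noise coordinates of the first segment, the average of $\phi^2-2\phi'$ is $\ell(\phi)+o(1)$ for all $\phi\in\mathcal S_\alpha$, and the average square is at most $2$.

By (13), the residuals differ from these coordinates, in mean square, by at most $\|X_0\Delta^\top\|^2/t_0\le Cn/t_0=o(1)$. Moving from $x$ to $x+h$ changes $\phi^2-2\phi'$ by at most $C|h|(1+|x|+|h|)$. Hence $\max_{\mathcal S_\alpha}|\hat\ell-\ell|=o(1)$.

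Some member of $\mathcal S_\alpha$ has $\ell(\phi)\le-\mathcal I+C\alpha^2$. So $\int(\hat\phi-V')^2e^{-V}\le C\alpha^2$ and $|\hat\ell(\hat\phi)+\mathcal I|\le C\alpha^2$. The event
$$\mathcal E=\Big\{\|\Delta M^{-1}\|\le C\sqrt{n/\alpha},\quad\int(\hat f-f)^2e^{-V}\le C\alpha^2\Big\}$$
is therefore likely. It depends only on $\eta_1,\dots,\eta_{t_0+1}$, and we work on it from now on. Since $|\hat f'|,|\hat f''|\le B$ and $\kappa'(0)=\int(\hat f-f)V'e^{-V}$, we have
$$|\kappa'(h)|\le C\min\{\alpha+|h|,1\}.\tag{14}$$

### 6.2 Upper bound of the martingale remainder

Given $\eta_1,\dots,\eta_s$, the variables $D_{s,i}$, $i\le d$, are independent and centered. Each is a $C$-Lipschitz function of $\eta_{s+1,i}$, so its $\psi_2$-norm is at most $C$. Its variance is at most $C(\alpha+\min\{|h_{s,i}|,1\})$.

Any centered variable $\zeta$ with $\psi_2$-norm at most $C$ satisfies
$$\log\mathbb Ee^{\lambda\zeta}\le C\lambda^2\big(\mathbb E\zeta^2+\min\{|\lambda|,1\}\big).$$
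This follows from Taylor's formula for $|\lambda|\le1$, and from sub-gaussianity otherwise.

Fix unit vectors $u,v$ and let $\lambda=\sqrt{n/\alpha}$. By Markov's inequality for the associated exponential supermartingale, outside an event of probability $e^{-6n}$,
$$u^\top D^\top Y_1v\le\frac{6n}\lambda+C\lambda\sum_iu_i^2\sum_{s>t_0}(v^\top w_s)^2\Big(\alpha+\min\{|h_{s,i}|,1\}+\min\{\lambda|v^\top w_s|,1\}\Big).$$
We have $h_{s,i}=b_i^\top w_s$, where $b_i$ is the $i$-th row of $\Delta M^{-1}$. On the event of Lemma 3, apply (10) with $b=b_i$ and with $b=\lambda v$. The double sum is then at most $C\alpha+o(1)$. By the net argument, it is likely that
$$\|D^\top Y_1\|\le C\sqrt{\alpha n}.\tag{15}$$

### 6.3 Upper bound of the drift

A bound through the Frobenius norm would require $t\gg d^2$. Instead, we show that the drift is nearly constant in time, so that $\Pi$ removes it.

**Step 1** (A stationary copy). Let $\tilde\eta_k=\eta_k$ for $k>t_0+1$. For $-\infty<k\le t_0+1$, let $\tilde\eta_k$ be fresh independent noise. The process $\tilde x_s=\sum_{k\ge0}A^k\tilde\eta_{s-k}$ is stationary and independent of $(\Delta,\hat f)$. By Lemma 6 and (4),
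$$\mathbb E\|(X_1-\tilde X_1)M\|_F^2\le2\sum_{k\ge0}(k+1)\|MA^k\|_F^2\le4\mathcal Jd/t\le4\gamma^2.$$
This Frobenius norm is $(2\gamma/\sqrt n)$-Lipschitz in the underlying noise, so it is likely to be at most $C\gamma$. By (14), replacing $X_1$ with $\tilde X_1$ then changes $\kappa(X_1\Delta^\top)$ by at most $C\gamma\sqrt{n/\alpha}$ in norm.

**Step 2** (Fluctuations). Condition on the first segment and fix a unit vector $u$. The variables $F_s=u^\top\kappa(\Delta\tilde x_s)$ have a common mean $\mu$. Hence
$$\|\Pi\kappa(\tilde X_1\Delta^\top)u\|\le F:=\Big(\sum_{t_0<s\le t}(F_s-\mu)^2\Big)^{1/2}.$$
Let $\varsigma^2=\|\Delta\Gamma_\infty\Delta^\top\|$. By (4), $\varsigma^2\le Cn/(\alpha t)=o(1)$. The gradient of $F_s$ with respect to the noise has squared norm at most $\varsigma^2\sum_iu_i^2\kappa'((\Delta\tilde x_s)_i)^2$. The Poincaré inequality and (14) give
$$\mathbb EF^2\le Ct\varsigma^2(\alpha^2+\varsigma^2)\le C\alpha n.$$
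Also, $F$ is Lipschitz in the noise with constant $C\|\Delta\|\mathcal J\le C\gamma/\sqrt\alpha=o(1)$. By concentration, the net argument and Step 1, it is likely that
$$\|\Pi\kappa(X_1\Delta^\top)\|\le C\sqrt{\alpha n}.\tag{16}$$

### 6.4 Concluding steps

For a unit vector $v$, the variable $e^\top Y_1v$ is linear in the noise, with coefficient vector of norm at most $\gamma/\sqrt n$. The variable $e^\top(f(E_1)+D)v$ is a martingale sum with sub-gaussian constant $C$. By the net argument, it is likely that
$$\|Y_1^\top e\|\le C\gamma,\qquad\|(f(E_1)+D)^\top e\|\le C\sqrt n.$$
Thus dropping $\Pi$ from $(f(E_1)+D)^\top\Pi Y_1$ costs at most $C\gamma\sqrt n$. With Lemma 3 and (13), we also get $\|Y_1^\top\Pi Y_1-I\|\le C\alpha$.

In case (II), $f(E_1)^\top Y_1=\mathcal I^{-1/2}S-f(E_0)^\top Y_0$. Insert this identity, (13), (15), (16) and the bound $\|S\|\le C\sqrt n$ into (12), and apply Theorem 4. It is then likely that
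$$\|(\hat A_t-A)M^{-1}-\mathcal I^{-1/2}Z\|\le C\sqrt{\alpha n}.$$
Lemma 4 with $\sigma=\mathcal I^{-1/2}$ proves Theorem 2. ∎

## 7 Proof of Theorem 3

We use Royen's Gaussian correlation inequality [21]: if $\mu$ is a centered Gaussian measure and $\mathcal C,\mathcal C'$ are closed symmetric convex sets, then $\mu(\mathcal C\cap\mathcal C')\ge\mu(\mathcal C)\mu(\mathcal C')$. It yields the following variant of Anderson's inequality.

**Lemma 5.** *Let $\mu=N(0,\lambda^{-1}I)$, and let $p(z)=\exp(U(z)-\lambda\|z\|^2/2)$ be integrable, with $U$ finite and convex. For every point $z_0$ and every closed symmetric convex set $\mathcal C$,*
$$\int_{z_0+\mathcal C}p\le\mu(\mathcal C)\int p.$$

*Proof.* Let $g$ be the density of $\frac12(p(z_0+z)+p(z_0-z))\,dz$ with respect to $\mu$. It is even. It is also convex, being a sum of two exponentials of convex functions. Its sublevel sets are thus symmetric and convex, and
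$$\int_{z_0+\mathcal C}p=\int_0^\infty\mu(\mathcal C\cap\{g>a\})\,da\le\mu(\mathcal C)\int_0^\infty\mu(g>a)\,da=\mu(\mathcal C)\int p.\qquad∎$$

Suppose that Theorem 3 fails. An estimator may ignore data, so we can assume $t=\lfloor(1-\theta)t^\star/\mathcal I\rfloor$. For small $\omega_0$ this is at least $t^\star/(4B)$.

### 7.1 The prior

Draw the system matrix as $A'=A+\Theta M$, where $\Theta$ has i.i.d. $N(0,1/\alpha)$ entries. The matrix $M$ is still computed from $A$. With probability at least $1-e^{-n}$,
$$\|\Theta\|\le r:=4\sqrt{n/\alpha}.$$
By (11), this implies $\|A'-A\|\le L\varepsilon$ with $L=C\sqrt{\log(1/\alpha)/\alpha}$, which is our choice of $L$.

Given the trajectory, the rows $\Theta_i$ are independent. Row $i$ has posterior density $p_i\propto e^{-\mathcal V_i}$, where
$$\mathcal V_i(b)=\sum_{s=1}^tV\big((x_{s+1}-Ax_s)_i-b^\top w_s\big)+\frac\alpha2\|b\|^2.$$
The argument of $V$ equals $\eta_{s+1,i}-(b-\Theta_i)^\top w_s$.

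### 7.2 Upper bound of the posterior curvature

Condition on a value of $\Theta$ with $\|\Theta\|\le r$. By Lemma 6, $\mathcal J(A')\le2\mathcal J$, and $G_t(A')$ lies between $(1-o(1))G_t$ and $(1+o(1))G_t$. Apply Lemma 3 to $A'$ and change the normalization back to $M$. It is then likely that (10) holds and that
$$\|Y\|\le1+o(1),\qquad\|V'(E)^\top Y\|\le C\sqrt n.$$
On this event, $\|\nabla\mathcal V_i(\Theta_i)\|\le Cr$, and $\|\nabla^2\mathcal V_i\|\le C$ everywhere. Put
$$\bar{\mathcal I}=\mathcal I+2\alpha,\qquad U_i(b)=\log p_i(b)+\bar{\mathcal I}\|b\|^2/2.$$
Then, for a constant $C_1\ge1$ and all $i$,
$$\|\nabla U_i(b)\|\le C_1r\quad\text{for }\|b\|\le r.\tag{17}$$

Let $R=4C_1r$. We claim that it is likely that
$$\text{every }U_i\text{ is convex on }\{\|b\|\le R\}.\tag{18}$$
The variables $\zeta_{s,i}=V''(\eta_{s+1,i})-\mathcal I$ are bounded, centered and independent of the past. So $\log\mathbb Ee^{\pm a\zeta_{s,i}}\le Ca\min\{\sqrt a,1\}$ for $a\ge0$. Fix $i$ and a unit vector $v$, and take $a=\lambda(v^\top w_s)^2$ with $\lambda=n\gamma^{-1/3}$. Outside an event of probability $2e^{-6n}$, the exponential supermartingale bound gives
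$$\Big|\sum_s\zeta_{s,i}(v^\top w_s)^2\Big|\le\frac{6n}\lambda+C\sum_s(v^\top w_s)^2\min\{\sqrt\lambda\,|v^\top w_s|,1\}.$$
By (10), the right side is at most $C\gamma^{1/3}$. A union bound over $i$ and the net makes it likely that $\nabla^2\mathcal V_i(\Theta_i)\preceq(\mathcal I+\alpha+o(1))I$ for all $i$.

Finally, $|V''(x-h)-V''(x)|\le2B\min\{|h|,1\}$. By (10), the Hessian therefore changes by $o(1)$ between $\Theta_i$ and any $b$ with $\|b\|\le R$. This proves (18).

### 7.3 Extension of the posterior

Let $\mathcal G$ be the event that (17) and (18) hold for all $i$. It depends only on the trajectory, and it is likely under the joint law.

On $\mathcal G$, let $\tilde U_i$ be the supremum of the tangent planes of $U_i$ at the points of $\{\|b\|\le r\}$. This function is convex and $C_1r$-Lipschitz on $\mathbb R^d$. It equals $U_i$ for $\|b\|\le r$, and is at most $U_i$ for $\|b\|\le R$. Define
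$$\tilde p_i(b)=\exp\big(\tilde U_i(b)-\bar{\mathcal I}\|b\|^2/2\big).$$

For $\|b\|>R$, the Lipschitz bound gives $\tilde U_i(b)\le U_i(0)+\bar{\mathcal I}\|b\|^2/4$. Convexity of $e^{U_i}$ on the ball of radius $R$ and symmetry give
$$1\ge\int_{\|b\|\le R}p_i\ge e^{U_i(0)}\int_{\|b\|\le R}e^{-\bar{\mathcal I}\|b\|^2/2}\,db.$$
Consequently, with $g\sim N(0,I_d)$,
$$\int\tilde p_i\le1+2^{d/2}\,\frac{\mathbb P(\|g\|^2>\bar{\mathcal I}R^2/2)}{\mathbb P(\|g\|^2\le\bar{\mathcal I}R^2)}\le1+e^{-2n},$$
since $R^2\ge n/\alpha$ and $\alpha$ is small. The product $\tilde p=\prod_i\tilde p_i$ thus has mass at most $1+Ce^{-n}$. It coincides with the posterior density on $\{\|\Theta\|\le r\}$.

### 7.4 Concluding steps

Given the trajectory and any randomization, the estimator $\hat A$ succeeds exactly when $\Theta$ lies in a fixed translate of $\mathcal C=\{z:\|zM\|\le\varepsilon\}$. On $\mathcal G$, apply Lemma 5 to $\tilde p$ in $\mathbb R^{d^2}$. Adding the probabilities that $\mathcal G$ fails and that $\|\Theta\|>r$, we obtain
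$$\mathbb P(\|\hat A-A'\|\le\varepsilon)\le\mathbb P\big(\|ZM\|\le\varepsilon\,\bar{\mathcal I}^{1/2}\big)+Ce^{-n}.$$
By the PAC assumption, the left side is at least $1-\delta-e^{-n}$. Since $e^{-n}\le\alpha\delta$, Lemma 7 and the bound $G_t\preceq t\Gamma_\infty$ give
$$\varepsilon\,\bar{\mathcal I}^{1/2}\ge q_{\delta(1+C\alpha)}(G_t)\ge(1-C\alpha)\,\varepsilon\sqrt{t^\star/t}.$$
Hence $t\ge(1-C\alpha)t^\star/\mathcal I$. This contradicts the choice of $t$ once $C\alpha<\theta$, and proves Theorem 3. ∎

## A Proof of Lemma 1

We construct one coordinate, and use independent constructions for the others.

*Case (I).* Skorokhod's embedding theorem [22, §37] gives a Brownian motion $W$ and a stopping time $\tau$ such that $W_\tau$ has the law of $\xi_j$, $\mathbb E\tau=1$ and $\mathbb E\tau^2\le4\mathbb E\xi_j^4$.

The map $u\mapsto\mathbb E(\tau\wedge u)=\int_0^u\mathbb P(\tau>a)\,da$ is a concave increasing bijection from $[0,\operatorname{ess\,sup}\tau)$ onto $[0,1)$. Its inverse $u(r)$ is locally Lipschitz. Its derivative is $1/\pi(r)$ almost everywhere, where $\pi(r)=\mathbb P(\tau>u(r))$.

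Put $y_j(r)=z_j(r)=W_{\tau\wedge u(r)}$, with value $W_\tau$ at $r=1$. This martingale has variance $r$, and its quadratic variation has density $\mathbf 1\{\tau>u(r)\}/\pi(r)$. Finally,
$$1-r=\mathbb E(\tau-u(r))_+\le(\mathbb E\tau^2)^{1/2}\pi(r)^{1/2},$$
so $1/\pi(r)\le C(1-r)^{-2}$.

*Case (II).* As in [23], write $\xi_j=\Phi(W_1)$. Let $y_j(r)$ and $z_j(r)$ be the conditional expectations of $\Phi(W_1)$ and $\chi(\Phi(W_1))$ given $W_r$. By Itô's formula, they are stochastic integrals whose integrands are spatial derivatives of the heat extensions of $\Phi$ and $\chi\circ\Phi$. Both functions are $C$-Lipschitz, so the integrands are bounded by $C$. This gives the bounds on the variances and covariations. The construction is the same for every $j$. ∎

## B Properties of the Gramians

**Lemma 6.** *For stable $A$, we have $\|\Gamma\|\le\mathcal J$, $\lambda_{\min}(\Gamma_\infty)\le\mathcal J$, and*
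$$\sum_{k\ge0}(k+1)A^k(A^k)^\top\preceq\mathcal J\Gamma_\infty,\qquad(t-\mathcal J)\Gamma_\infty\preceq G_t\preceq t\Gamma_\infty.$$
*If $\mathcal J\|A'-A\|\le a\le1/2$, then $\mathcal J(A')\le2\mathcal J$ and*
$$(1+a)^{-2}G_t\preceq G_t(A')\preceq(1-a)^{-2}G_t.$$
*The same comparison holds for $\Gamma_\infty$.*

*Proof.* Let $N$ be the $t\times t$ lower shift. Then $\Gamma=\sum_kN^k\otimes A^k$, so $\|\Gamma\|\le\mathcal J$. If $v$ is a complex unit eigenvector of $A^\top$ with eigenvalue $\mu$, then $v^*\Gamma_\infty v=\sum_k|\mu|^{2k}\le\mathcal J$.

For $v\in\mathbb R^d$, set $f_k=\|(A^k)^\top v\|$. Then $(k+1)f_k\le\sum_{i\le k}\|A^i\|f_{k-i}$. Multiplying by $f_k$, summing over $k$ and applying Cauchy–Schwarz gives $\sum_k(k+1)f_k^2\le\mathcal J\sum_kf_k^2$. The bounds on $G_t$ follow, because $t\Gamma_\infty-G_t=\sum_k\min\{k,t\}A^k(A^k)^\top$.

Next, $A'^k=A^k+\sum_{i<k}A^i(A'-A)A'^{\,k-1-i}$. So every partial sum $s$ of the series $\mathcal J(A')$ satisfies $s\le\mathcal J+as$, and $\mathcal J(A')\le2\mathcal J$.

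Finally, $\Gamma^{-1}=I-N\otimes A$, whence
$$\Gamma(A')=\Gamma\,\big(I-(N\otimes(A'-A))\Gamma\big)^{-1}.$$
The singular values of the last factor lie in $[(1+a)^{-1},(1-a)^{-1}]$. The comparison follows from $v^\top G_tv=\|(I_t\otimes v^\top)\Gamma\|_F^2$. Dividing by $t$ and letting $t\to\infty$ gives it for $\Gamma_\infty$. ∎

## C Quantiles of Gaussian matrix norms

**Lemma 7.** *The quantile $q_\delta(G)$ is nonincreasing in $G$, and $q_\delta(aG)=q_\delta(G)/\sqrt a$. Let $\sigma=\|G^{-1/2}\|$ and $\delta\le1/2$. Then, with universal constants,*
$$c\sigma\sqrt{d+\log(1/\delta)}\le q_\delta(G)\le\sqrt{\operatorname{tr}G^{-1}}+\sigma\big(\sqrt d+\sqrt{2\log(1/\delta)}\big),$$
*and $|q_{(1+a)\delta}(G)-q_\delta(G)|\le C|a|\,q_\delta(G)$ for $|a|\le1/2$.*

*Proof.* Monotonicity and scaling follow from $\|ZG^{-1/2}\|^2=\|ZG^{-1}Z^\top\|$.

Testing on a top eigenvector of $G^{-1}$ gives $\|ZG^{-1/2}\|\ge\sigma\|g\|$ with $g\sim N(0,I_d)$. The median of $\|g\|$ is at least $c\sqrt d$, and the upper $\delta$-quantile of $|g_1|$ is at least $c\sqrt{\log(1/\delta)}$. This proves the lower bound.

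The Gaussian Chevet inequality [18, §8.7] gives $\mathbb E\|ZG^{-1/2}\|\le\sqrt{\operatorname{tr}G^{-1}}+\sigma\sqrt d$. The norm is $\sigma$-Lipschitz in $Z$, so Gaussian concentration gives the upper bound.

For the last claim, define $z_\delta$ by $\mathbb P(g_1>z_\delta)=\delta$. For $\delta_1<\delta_2\le3/4$, the Gaussian isoperimetric inequality gives
$$q_{\delta_1}(G)-q_{\delta_2}(G)\le\sigma(z_{\delta_1}-z_{\delta_2}).$$
The Gaussian hazard rate is bounded below on $[z_{3/4},\infty)$, so the right side is at most $C\sigma\log(\delta_2/\delta_1)$. Since $\sigma\le Cq_\delta(G)$, the claim follows. ∎
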